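# A Short Proof of the Fast Rate for Conditional Brenier Maps and the Optimal Transport Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the fast estimation rate for conditional Brenier maps due to Al-Jarrah, Hosseini, Jin, Martino and Taghvaei, and of the filtering bounds that follow from it. The proof splits the semidual loss, sample by sample, into a nonnegative Fenchel–Young gap and a centered linear term. It covers unbounded potentials, keeps the logarithmic factor of the original rate, and uses neither localization nor Talagrand's inequality. Two of the original hypotheses turn out to be unnecessary.

**Key words.** Conditional optimal transport, Brenier maps, nonlinear filtering, oracle inequalities.

**MSC codes.** 49Q22, 60G35, 62G05.

## 1. Introduction

This paper simplifies the error analysis of the optimal transport filter (OTF) carried out in [1]. The central result there is a fast rate for estimating a conditional optimal transport (OT) map [1, Thm. 2.10]. The filtering bounds [1, Thms. 3.4 and 3.7] follow by adding up such errors over time.

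In filtering, a hidden Markov chain $U_t\sim a(\cdot\mid U_{t-1})$ is observed through $Y_t\sim h(\cdot\mid U_t)$. The law $\pi^t$ of $U_t$ given $Y_1,\dots,Y_t$ satisfies
$$\pi^t=\mathcal T_{Y_t}[\pi^{t-1}],\qquad \mathcal T_y=\mathcal B_y\circ\mathcal A,$$
where $\mathcal A$ applies the kernel $a$ and $\mathcal B_y$ is Bayes' rule for the observation $y$. The OTF [2, 3] replaces $\mathcal B_y$ by the pushforward under a map $\nabla_u\widehat\phi(y,\cdot)$ fitted to $N$ simulated samples. The main task is to bound the error of this map.

### 1.1. Summary of contributions

(i) ***A short proof of the fast rate.*** The proof in [1] splits the excess risk into three empirical processes, each with its own Poincaré inequality. One of them requires differentiating the conditional excess risk in $y$. The proof continues with generic chaining in two norms, Talagrand's inequality, one-shot localization and integration of a tail bound. A second pass treats unbounded potentials through entropy bounds for conjugate and marginalized classes.

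We replace these steps by one algebraic identity and three short lemmas. The only result imported from empirical process theory is Dudley's bound with symmetrization, which [1] already uses for its slow rate.

(ii) ***Fewer hypotheses.*** Theorem 2.3 assumes no regularity of the true potential and no Poincaré inequality for the target conditionals. It also allows entropy exponents $\gamma<2$ in place of $\gamma<1$, an extension anticipated in [1].

(iii) ***The filtering bounds.*** Theorem 3.2 recovers the bounds of [1] for the OTF. This deduction follows [1, 2], with a linear recursion in place of a nonlinear Gronwall lemma.

### 1.2. Literature survey

Rates for semidual estimators of OT maps go back to Hütter and Rigollet [13]. They were extended to general classes in [9, 10] and given a textbook treatment in [7]. The proof in [1] adapts the localization argument of [7, 10, 13] to conditional maps, and we know of no other proof of its theorem. Localization is also the tool in the recent analysis [17] of triangular maps trained with kernel objectives.

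It is known that the population excess risk is an integrated Fenchel–Young gap, or Bregman divergence; see [13, Prop. 10] and [5, Lem. 1]. Pairing samples through the true map is familiar from the study of plug-in estimators [8]. Our contribution is to apply this representation to the empirical objective, where it removes the need for regularity of the target in $y$.

The probabilistic devices also have precedents. Negative quadratic offsets, bounded by a net together with chaining, are used in [16, 20]. Truncating a nonnegative function to bound its empirical mean from below is in the spirit of [18]. Related truncations for heavy tails appear in [11, 14], and the use of the Poincaré inequality on powers of a function appears in [4]. Our comparison of two conjugates is the usual one, as in [1, 10].

### 1.3. Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\langle x\rangle=1+|x|$, $\log_+s=0\vee\log s$, and $\mu(f)$ or $\mu f$ for $\int f\,d\mu$. The marginals of $\nu$ are $\nu_{\mathcal Y},\nu_{\mathcal U}$ and its conditionals are $\nu(\cdot\mid y)$. For a potential $\phi(y,u)$, both the gradient $\nabla\phi$ and the conjugate
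$$\phi^*(y,u)=\sup_{s\in\mathbb R^n}\{s\cdot u-\phi(y,s)\}$$
refer to the second variable. The constant $c$ is universal and $c_\gamma$ depends only on $\gamma$. Both may change from line to line.

### 1.4. Outline of the article

Section 2 states the fast rate and explains its proof. Section 3 states the filtering bounds and Section 4 concludes. The complete proofs are in Appendices A and B. Appendix C resolves an ambiguity in one hypothesis of [1] and is not needed for the proofs.

## 2. Error analysis for conditional OT

### 2.1. Problem setup

Let $\mathcal Y\subseteq\mathbb R^m$ be open and let $\mathcal U=\mathbb R^n$. Fix a target $\nu$ on $\mathcal Y\times\mathcal U$ and a reference $\eta=\nu_{\mathcal Y}\otimes\eta_{\mathcal U}$. As in [1], the measures $\eta_{\mathcal U}$ and $\nu(\cdot\mid y)$ have densities, $\eta_{\mathcal U}$ has convex support, and $\eta_{\mathcal U},\nu_{\mathcal U}$ have finite second moments.

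Under these conditions the conditional Brenier map $T=\nabla\phi^\dagger$ exists [6, 12]. We use only that it is measurable and that
$$T(y,\cdot)\#\eta_{\mathcal U}=\nu(\cdot\mid y)\quad\text{for }\nu_{\mathcal Y}\text{-a.e. }y.\tag{2.1}$$

The data are i.i.d. triples $(y_i,u_i,v_i)\sim\nu\otimes\eta_{\mathcal U}$. Given a class $\mathcal F$ of measurable potentials, the estimator is any measurable minimizer
$$\widehat\phi\in\operatorname*{arg\,min}_{\phi\in\mathcal F}\widehat{\mathcal S}(\phi),\qquad \widehat{\mathcal S}(\phi)=\frac1N\sum_{i=1}^N\big[\phi(y_i,v_i)+\phi^*(y_i,u_i)\big].\tag{2.2}$$

### 2.2. Statement of the main result and overview of the proof

Fix exponents $q_{\mathcal Y},q_{\mathcal U}>0$ and $\tilde q\ge0$. Put
$$w(y,u)=\langle y\rangle^{-q_{\mathcal Y}}\langle u\rangle^{-q_{\mathcal U}},\qquad w_*(y,u)=\langle y\rangle^{-(1+\tilde q)q_{\mathcal U}}w(y,u),\qquad \|\phi\|=\sup_{\mathcal Y\times\mathcal U}w|\phi|.$$

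**Assumption 2.1.** The following hold for all $\phi\in\mathcal F$.

1. $\|\phi\|\le R$, where $R\ge1$.
2. $|\nabla_{yu}\phi(y,u)|\le L\langle y\rangle^{\tilde q}$ on $\mathcal Y\times\mathcal U$.
3. $\kappa:=\eta(w^{-2})+\nu(w_*^{-2})<\infty$.
4. For $\nu_{\mathcal Y}$-a.e. $y$, the function $\phi(y,\cdot)$ is $\alpha$-strongly convex and $\beta$-smooth, where $0<\alpha\le\beta$.
5. For some $C_{\mathcal F}\ge1$ and $\gamma\in[0,2)$, the covering numbers satisfy
$$\log\mathcal N(\delta,\mathcal F,\|\cdot\|)\le H(\delta):=C_{\mathcal F}\,\delta^{-\gamma}\log(1+\delta^{-1}),\qquad\delta>0.$$

**Assumption 2.2.** The class $\mathcal F$ is convex. For all $f$ in the respective Sobolev spaces $H^1$,
$$\operatorname{Var}_{\eta_{\mathcal U}}(f)\le C_{\mathcal U}\int|\nabla_u f|^2\,d\eta_{\mathcal U},\qquad \operatorname{Var}_{\nu_{\mathcal Y}}(f)\le C_{\mathcal Y}\int\big|\langle y\rangle^{-\tilde q}\nabla_y f\big|^2\,d\nu_{\mathcal Y}.\tag{2.3}$$

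**Theorem 2.3 (Fast rate).** *Let $\epsilon_N=\big(C_{\mathcal F}\log(N+2)/N\big)^{1/(2+\gamma)}$. Under Assumptions 2.1 and 2.2, for every $N\ge1$,*
$$\mathbb E\|\nabla\widehat\phi-\nabla\phi^\dagger\|_{L^2_\eta}^2\le26\,\frac\beta\alpha\inf_{\phi\in\mathcal F}\|\nabla\phi-\nabla\phi^\dagger\|^2_{L^2_\eta}+C_{\rm est}\,\epsilon_N^2,\tag{2.4}$$
*where $C_{\rm est}$ depends only on $C_{\mathcal U},C_{\mathcal Y},\alpha,\beta,L,R,\gamma,\kappa,q_{\mathcal Y},q_{\mathcal U}$.*

Our hypotheses are among those of [1, Assumptions 2.6 and 2.9], with $\alpha=\alpha_{\min}$ and $\beta=\beta_{\max}$. Moreover,
$$\epsilon_N^2\le2\left[\Big(\frac{C_{\mathcal F}\log N}N\Big)^{\frac2{2+\gamma}}\vee\frac{C_{\mathcal F}}N\right].$$
Thus Theorem 2.3 contains [1, Thm. 2.10].

**Remark 2.4 (Conventions).** On four points we read the statement of [1] as its proof does.

- *The weight in (2.3).* The notation section of [1] can be read as putting $\langle y\rangle^{-\tilde q}$ outside the square, whereas the proof puts it inside. Appendix C shows that under the other reading the theorem remains true for $\gamma>0$ and is false for $\gamma=0$.
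- *The constant.* Moments of the state are absent from the parameter list printed in [1], but they enter its constant in [1, SM B.5, step (5)]. Here they enter through $\kappa$. We do not optimize $C_{\rm est}$.
- *The domain.* Potentials are defined for all $u\in\mathbb R^n$, as required by the duality between smoothness and strong convexity in [1, Lem. B.1]. The measures may have smaller supports. Remark A.4 covers the unweighted norm on a bounded set.
- *The entropy bound.* If item 5 holds only for $\delta\le\delta_0$, it holds for all $\delta$ after multiplying $C_{\mathcal F}$ by a factor depending on $\delta_0,R,\gamma$. This is because the entropy is monotone and vanishes for $\delta\ge2R$.

The proof rests on one identity. By (2.1) we may write $u_i=T(y_i,x_i)$ with an unobserved $x_i\sim\eta_{\mathcal U}$. Up to the term $x\cdot u$, which does not involve $\phi$, each summand in (2.2) equals
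$$\underbrace{\phi(y,x)+\phi^*(y,u)-x\cdot u}_{\text{gap}}\;+\;\underbrace{\phi(y,v)-\phi(y,x)}_{\text{noise}}.$$

The gap is pointwise comparable to $|\nabla\phi-T|^2$. We need only a lower bound on its empirical mean, so we may truncate it. The noise is linear in $\phi$ and has mean zero for every $y$, because $x$ and $v$ have the same law. Its variance therefore involves only the Poincaré inequality for $\eta_{\mathcal U}$. One maximal inequality then handles both terms.

## 3. Error analysis for OTF

### 3.1. Problem setup

Start from $\widehat\pi^0=\pi^0$. At time $t$ put
$$\widehat\eta^t_{\mathcal U}=\mathcal A\widehat\pi^{t-1},\qquad \widehat\nu^t(dy,du)=h(dy\mid u)\,\widehat\eta^t_{\mathcal U}(du),\qquad \widehat\eta^t=\widehat\nu^t_{\mathcal Y}\otimes\widehat\eta^t_{\mathcal U}.$$
Let $\phi_t^\dagger$ be the conditional Brenier potential for this pair. Let $\widehat\phi_t$ be the estimator (2.2) computed from a fresh sample. As in [1], the exact and approximate updates are
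$$\mathcal T_y[\widehat\pi^{t-1}]=\nabla\phi_t^\dagger(y,\cdot)\#\widehat\eta^t_{\mathcal U},\qquad \widehat\pi^t=\nabla\widehat\phi_t(Y_t,\cdot)\#\widehat\eta^t_{\mathcal U}.$$

Write $\rho[\mu]=\int h(\cdot\mid u)\,\mathcal A\mu(du)$. Given the earlier observations and the training samples up to time $t$, the true observation $Y_t$ has law $\rho[\pi^{t-1}]$. For a divergence $D$, the resulting value of $\mathbb E D(\pi^t,\widehat\pi^t)$ is the *exact mean filtering error*. If instead $Y_t\sim\rho[\widehat\pi^{t-1}]=\widehat\nu^t_{\mathcal Y}$ at every step, it is the *approximate mean filtering error*.

**Assumption 3.1.** The divergence $D$ satisfies the triangle inequality. There are $C_D>0$, $C_{\rm stab}\ge1$ and $\lambda\in(0,1)$ such that:

1. $D(T_1\#\mu,T_2\#\mu)\le C_D\|T_1-T_2\|_{L^2_\mu}$ whenever $\mu$ has finite second moments.
2. For all observations, all $\mu,\mu'$ and all $t>\tau$, the map $\mathcal T_{t,\tau}=\mathcal T_{Y_t}\circ\dots\circ\mathcal T_{Y_{\tau+1}}$ satisfies
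$$D(\mathcal T_{t,\tau}[\mu],\mathcal T_{t,\tau}[\mu'])\le C_{\rm stab}(1-\lambda)^{t-\tau}D(\mu,\mu').$$

### 3.2. Statement of the main result

Under either observation law, define
$$e_t=\max_{1\le\tau\le t}\mathbb E\|\nabla\widehat\phi_\tau-\nabla\phi_\tau^\dagger\|_{L^2_{\widehat\eta^\tau}}.$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds and let $C=C_DC_{\rm stab}$.*

1. *The approximate mean filtering error is at most $Ce_t/\lambda$.*
2. *If the transition density satisfies $\sqrt{c_0}\le a\le1/\sqrt{c_0}$ on the state space, the exact mean filtering error is at most $Ce_t/(c_0\lambda)$.*
3. *Suppose that all $\nabla\widehat\phi_\tau(\cdot,u)$ and $\nabla\phi_\tau^\dagger(\cdot,u)$ are $L_{\mathcal Y}$-Lipschitz, and that $\mathrm W_1(\rho[\mu],\rho[\mu'])\le C_D'D(\mu,\mu')$ for all $\mu,\mu'$, where $\mathrm W_1$ is the Wasserstein-1 distance. Put $\widetilde C=2L_{\mathcal Y}C_D'C$ and $\varrho=1-\lambda+\widetilde C$. Then the exact mean filtering error is at most*
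$$Ce_t\sum_{k=0}^{t-1}\varrho^k\le\frac C\lambda\Big(1+\frac{\widetilde C}{|\lambda-\widetilde C|}\Big)\max(1,\varrho^t)\,e_t.$$

*If Assumptions 2.1 and 2.2 hold for each $(\widehat\eta^\tau,\widehat\nu^\tau)$, then*
$$e_t\le\max_{1\le\tau\le t}\mathbb E\left[\Big(26\frac\beta\alpha\inf_{\phi\in\mathcal F}\|\nabla\phi-\nabla\phi^\dagger_\tau\|_{L^2_{\widehat\eta^\tau}}^2+C_{\rm est}(\tau)\,\epsilon_N^2\Big)^{1/2}\right].\tag{3.1}$$

These are the constants of [1, Thms. 3.4 and 3.7], where $C_{\rm stab}=1/c_0$ in case 2. The square root in (3.1) agrees with [1, (1.6)] and with the proof there, although it is omitted from the statement of [1, Thm. 3.4]. The expectation is needed because $\widehat\eta^\tau$ and $\widehat\nu^\tau$ are random. Remark A.5 gives the corresponding slow rate.

## 4. Conclusion

Once each target sample is paired with its unobserved source point, semidual estimation resembles least squares, with a nonnegative quadratic term and a linear noise term. The conditioning variable then causes difficulty only through its tails. For bounded potentials it needs no regularity assumption at all (Remark A.4). Our argument does not decide how far the Poincaré inequality for $\eta_{\mathcal U}$ can be weakened.

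## Appendix A. Proofs for Section 2

### A.1. Preliminary estimates

Let $P=\nu_{\mathcal Y}\otimes\eta_{\mathcal U}\otimes\eta_{\mathcal U}$ be the law of $(y,x,v)$, and set $u=T(y,x)$. By (2.1), $(y,u,v)\sim\nu\otimes\eta_{\mathcal U}$. We may therefore assume that the data come from an i.i.d. sample of $P$, with empirical measure $P_N$.

Fix any $\tilde\phi\in\mathcal F$ and define
$$
\begin{aligned}
G_\phi&=\phi(y,x)+\phi^*(y,u)-x\cdot u,\\
\xi_\phi&=(\phi-\tilde\phi)(y,v)-(\phi-\tilde\phi)(y,x),\\
g_\phi&=|\nabla\phi(y,x)-\nabla\tilde\phi(y,x)|.
\end{aligned}
$$
Then $P\xi_\phi=0$, and
$$P_N\big(G_{\widehat\phi}-G_{\tilde\phi}+\xi_{\widehat\phi}\big)=\widehat{\mathcal S}(\widehat\phi)-\widehat{\mathcal S}(\tilde\phi)\le0.\tag{A.1}$$

We say that a family of functions $f=(f_\phi)_{\phi\in\mathcal F}$ is *$W$-Lipschitz* if $|f_\phi-f_\psi|\le W\|\phi-\psi\|$ pointwise for all $\phi,\psi$. Put
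$$
\begin{aligned}
A(y)&=2^{q_{\mathcal U}+1}R\langle y\rangle^{q_{\mathcal Y}}, & \bar g&=2A(y)+2\beta|x|,\\
W_0&=\frac1{w(y,x)}+\frac1{w(y,v)},\qquad & W_*&=\langle y\rangle^{q_{\mathcal Y}}\Big(1+\frac{|u|+A(y)}\alpha\Big)^{q_{\mathcal U}}.
\end{aligned}
$$

The class $\mathcal F$ is separable, and its curvature bounds persist under pointwise limits. Hence one null set of $y$ serves for all $\phi$ in Assumption 2.1(4), and we discard it. Separability also makes the suprema below measurable.

**Lemma A.1 (Pointwise bounds).** *The family $\xi$ is $W_0$-Lipschitz and the family $G$ is $(W_0+W_*)$-Lipschitz. For every $\phi\in\mathcal F$,*
$$\frac{|\nabla\phi(y,x)-u|^2}{2\beta}\le G_\phi\le\frac{|\nabla\phi(y,x)-u|^2}{2\alpha},\tag{A.2}$$
$$g_\phi^2\le4\beta\,(G_\phi+G_{\tilde\phi}),\qquad g_\phi\le\bar g.\tag{A.3}$$

*Proof.* We have
$$G_\phi=\sup_s\big\{s\cdot(u-\nabla\phi(y,x))-r(s)\big\},\qquad r(s)=\phi(y,x+s)-\phi(y,x)-s\cdot\nabla\phi(y,x).$$
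Since $\alpha|s|^2/2\le r(s)\le\beta|s|^2/2$, this gives (A.2). The first part of (A.3) follows by the triangle inequality.

For a unit vector $e$, convexity gives $e\cdot\nabla\phi(y,0)\le\phi(y,e)-\phi(y,0)\le A(y)$. Hence $|\nabla\phi(y,x)|\le A(y)+\beta|x|$, and $g_\phi\le\bar g$.

Let $s$ attain the supremum defining $\phi^*(y,u)$. Then $\nabla\phi(y,s)=u$, so strong convexity gives $\alpha|s|\le|u|+A(y)$. Therefore
$$\phi^*(y,u)-\psi^*(y,u)\le\psi(y,s)-\phi(y,s)\le W_*\|\phi-\psi\|.$$
Exchange $\phi$ and $\psi$ to bound the absolute value. The other terms in $G$ and $\xi$ are controlled by the definition of $\|\cdot\|$. ∎

Call a quantity *admissible* if it is bounded in terms of the parameters listed in Theorem 2.3. A measure with Poincaré constant $C$ gives mass at most $2e^{-cs/\sqrt C}$ to $\{|\cdot|>M+s\}$, where $M$ is a median of $|\cdot|$ [15, Sec. 3.1]. By (2.3) this applies to $\nu_{\mathcal Y}$ and $\eta_{\mathcal U}$, whose medians are bounded through $\kappa$ by Markov's inequality.

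Thus every moment of $|y|,|x|,|v|$ is admissible, and so is every moment of $\bar g$ and $W_0$. The norm $\|W_*\|_{L^2_P}$ is also admissible, since $W_*$ is at most an admissible multiple of $w(y,u)^{-1}+\langle y\rangle^{q_{\mathcal Y}(1+q_{\mathcal U})}$ and $\nu(w^{-2})\le\kappa$.

**Lemma A.2 (Moment bounds).** *Let $B=P\bar g^2+16(\beta^2C_{\mathcal U}+L^2C_{\mathcal Y})$. For every $\phi\in\mathcal F$,*
$$P\xi_\phi^2\le2C_{\mathcal U}\,Pg_\phi^2,\qquad Pg_\phi^4\le B\,Pg_\phi^2.$$

*Proof.* Given $y$, the second moment of $\xi_\phi$ is $2\operatorname{Var}_{\eta_{\mathcal U}}\big((\phi-\tilde\phi)(y,\cdot)\big)$. The first inequality in (2.3) gives the first claim.

Next, $|\nabla_xg_\phi^2|\le4\beta g_\phi$ and $|\nabla_yg_\phi^2|\le4L\langle y\rangle^{\tilde q}g_\phi$ almost everywhere. The variance of a function of two independent variables is at most the sum of its expected variances in each variable separately. So (2.3) gives
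$$Pg_\phi^4-(Pg_\phi^2)^2\le16(\beta^2C_{\mathcal U}+L^2C_{\mathcal Y})\,Pg_\phi^2.$$
Finally, $(Pg_\phi^2)^2\le P\bar g^2\cdot Pg_\phi^2$. All functions used in (2.3) lie in $H^1$, since they and their derivatives grow polynomially. ∎

### A.2. A maximal inequality

We use Dudley's bound in the following form. If $f$ is a $W$-Lipschitz family, then for every $\delta>0$,
$$\mathbb E\sup_{\|\phi-\psi\|\le2\delta}(P-P_N)(f_\phi-f_\psi)\le\frac{c\,\|W\|_{L^2_P}}{\sqrt N}\int_0^\delta\sqrt{H(s)}\,ds.\tag{A.4}$$
Indeed, after symmetrization [19, Lem. 2.3.1], the process is conditionally sub-Gaussian for the metric $(P_NW^2/N)^{1/2}\|\phi-\psi\|$. Then [19, Cor. 2.2.8] and Jensen's inequality give (A.4).

For a positive constant or function $b$, define
$$\mathcal M_b(f)=\mathbb E\sup_{\phi\in\mathcal F}\Big[(P-P_N)f_\phi-P\big(f_\phi^2/b\big)\Big].$$

**Lemma A.3.** *Let $f$ be a $W$-Lipschitz family with $W\in L^2_P$, and let $b>0$ be a constant.*

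*(a) If $|f_\phi|\le b$ for all $\phi$, then for every $\theta\ge1$,*
$$\mathcal M_b(f)\le\big(b\,\theta^{-\gamma}+c_\gamma\theta\|W\|_{L^2_P}\big)\epsilon_N^2.$$

*(b) If $\gamma>0$, $W\ge1$ and $|f_\phi|\le bW$ for all $\phi$, then*
$$\mathcal M_b(f)\le\mathcal M_{bW}(f)\le\big(b+c_\gamma\|(2W)^{2+2/\gamma}\|_{L^2_P}\big)\epsilon_N^2.$$

*(c) If the $f_\phi$ span a subspace of $L^2_P$ of dimension $k$, then $\mathcal M_b(f)\le bk/(4N)$.*

*Proof.* (a) Since $\epsilon_N\ge N^{-1/2}$, we have $\log(1+1/(s\epsilon_N))\le(1+\log_+(1/s))\log(N+2)$. Thus
$$H(s\epsilon_N)\le s^{-\gamma}\big(1+\log_+(1/s)\big)N\epsilon_N^2,\qquad s>0.\tag{A.5}$$

Let $\delta=\theta\epsilon_N$ and partition $\mathcal F$ into at most $e^{H(\delta)}$ cells of diameter at most $2\delta$. Fix $\zeta>0$. In the $j$th cell choose $\phi_j$ that minimizes $Pf_\phi^2/b$ over the cell to within $\zeta$. Put $X_j=(P-P_N)f_{\phi_j}-Pf_{\phi_j}^2/b$. For $\phi$ in this cell,
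$$(P-P_N)f_\phi-Pf_\phi^2/b\le X_j+(P-P_N)(f_\phi-f_{\phi_j})+\zeta.$$

The inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ gives
$$Pe^{-f_{\phi_j}/b}\le\exp\big(-Pf_{\phi_j}/b+Pf_{\phi_j}^2/b^2\big),$$
and hence $\mathbb Ee^{NX_j/b}\le1$. By Jensen's inequality and (A.5),
$$\mathbb E\max_jX_j\le\frac bN\log\sum_j\mathbb Ee^{NX_j/b}\le\frac{bH(\delta)}N\le b\,\theta^{-\gamma}\epsilon_N^2.$$

By (A.4) and (A.5), the expected supremum of the increments $(P-P_N)(f_\phi-f_{\phi_j})$ is at most
$$c\,\|W\|_{L^2_P}\,\epsilon_N^2\int_0^\theta s^{-\gamma/2}\sqrt{1+\log_+(1/s)}\,ds\le c_\gamma\theta\|W\|_{L^2_P}\,\epsilon_N^2,$$
because $\gamma<2$. Let $\zeta\downarrow0$.

(b) For $j\ge1$ let $I_j$ be the indicator of $\{2^{j-1}\le W<2^j\}$. On this set $bW\le2^jb$, so
$$\mathcal M_{bW}(f)\le\sum_{j\ge1}\mathcal M_{2^jb}(fI_j).$$
Fubini's theorem applies because the $j$th supremum is at most $b(2P+P_N)(WI_j)$ in absolute value.

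Apply (a) to the $WI_j$-Lipschitz family $fI_j$, with bound $2^jb$ and $\theta=4^{j/\gamma}$. Since $2^j\le2W$ where $I_j=1$,
$$\mathcal M_{2^jb}(fI_j)\le\big(2^{-j}b+c_\gamma4^{j/\gamma}\|WI_j\|_{L^2_P}\big)\epsilon_N^2\le2^{-j}\big(b+c_\gamma\|(2W)^{2+2/\gamma}\|_{L^2_P}\big)\epsilon_N^2.$$
Sum over $j$. The inequality $\mathcal M_b\le\mathcal M_{bW}$ holds because $W\ge1$.

(c) Let $e_1,\dots,e_k$ be an orthonormal basis of the span. Completing the square gives
$$(P-P_N)f_\phi-Pf_\phi^2/b\le\frac b4\sum_{i=1}^k\big((P-P_N)e_i\big)^2.$$
Each summand has expectation at most $1/N$. ∎

### A.3. Proof of Theorem 2.3

*Truncating the gap.* Define
$$f_\phi=(G_\phi+G_{\tilde\phi})\wedge\frac B{4\beta}.$$
By (A.3), $4\beta f_\phi\ge g_\phi^2\wedge B\ge g_\phi^2-g_\phi^4/(4B)$. Lemma A.2 then gives $4\beta Pf_\phi\ge\frac34Pg_\phi^2$, so
$$Pg_\phi^2\le6\beta\,Pf_\phi.\tag{A.6}$$
Let $b=B/\beta+48\beta C_{\mathcal U}+2R$, which is admissible. From $0\le f_\phi\le B/(4\beta)$, Lemma A.2 and (A.6),
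$$Pf_\phi^2/b\le\tfrac14Pf_\phi,\qquad P\xi_\phi^2/b\le\tfrac14Pf_\phi.\tag{A.7}$$

*The basic inequality.* By (A.1), $P_N(f_{\widehat\phi}+\xi_{\widehat\phi})\le2P_NG_{\tilde\phi}$. Since $P\xi_\phi=0$ for every $\phi$, this rearranges to
$$\tfrac12Pf_{\widehat\phi}\le2P_NG_{\tilde\phi}+\Big[(P-P_N)f_{\widehat\phi}-\tfrac14Pf_{\widehat\phi}\Big]+\Big[(P-P_N)\xi_{\widehat\phi}-\tfrac14Pf_{\widehat\phi}\Big].\tag{A.8}$$
Taking expectations and using (A.7),
$$\tfrac12\mathbb E\,Pf_{\widehat\phi}\le2PG_{\tilde\phi}+\mathcal M_b(f)+\mathcal M_b(\xi).$$

Write $\Delta=\|\nabla\tilde\phi-T\|_{L^2_\eta}^2$. By (A.2), $PG_{\tilde\phi}\le\Delta/(2\alpha)$. The triangle inequality and (A.6) now give
$$\mathbb E\|\nabla\widehat\phi-T\|_{L^2_\eta}^2\le2\Delta+12\beta\,\mathbb E\,Pf_{\widehat\phi}\le26\frac\beta\alpha\Delta+24\beta\big(\mathcal M_b(f)+\mathcal M_b(\xi)\big).\tag{A.9}$$

*The two suprema.* The family $f$ is bounded by $b$ and is $(W_0+W_*)$-Lipschitz, so Lemma A.3(a) applies with $\theta=1$.

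If $\gamma>0$, Lemma A.3(b) applies to $\xi$ with $W=W_0$, because $|\xi_\phi|\le2RW_0\le bW_0$.

If $\gamma=0$, suppose that $\mathcal F-\tilde\phi$ contains $k$ linearly independent functions. By convexity, $\mathcal F$ contains a $k$-dimensional simplex. Comparing volumes gives $H(\delta)\ge k\log(1/\delta)-O(1)$ as $\delta\downarrow0$, so $k\le C_{\mathcal F}$. Since $\xi_\phi$ is linear in $\phi-\tilde\phi$, Lemma A.3(c) gives $\mathcal M_b(\xi)\le bC_{\mathcal F}/(4N)\le b\epsilon_N^2$.

In both cases the last term of (A.9) is at most $C_{\rm est}\epsilon_N^2$, with $C_{\rm est}$ admissible and independent of $\tilde\phi$. Take the infimum over $\tilde\phi\in\mathcal F$. ∎

### A.4. Two by-products

Both remarks use the untruncated loss
$$\ell_\phi=G_\phi-G_{\tilde\phi}+\xi_\phi=(\phi-\tilde\phi)(y,v)+(\phi^*-\tilde\phi^*)(y,u).$$
By (A.1), it satisfies
$$PG_{\widehat\phi}-PG_{\tilde\phi}\le(P-P_N)\ell_{\widehat\phi}.\tag{A.10}$$

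**Remark A.4 (Bounded potentials).** Let $\|\cdot\|$ be the unweighted supremum over $\mathcal Y\times\mathcal U_0$, where $\mathcal U_0$ almost surely contains $x$, $v$ and the maximizers defining all $\phi^*(y,u)$. Assume only items 1, 4 and 5 of Assumption 2.1 and the Poincaré inequality for $\eta_{\mathcal U}$.

Then $\ell$ is $2$-Lipschitz, $|\ell_\phi|\le4R$, and $|G_\phi-G_{\tilde\phi}|\le4R$. Take $b=16R+32\beta C_{\mathcal U}$. Nonnegativity of the gaps and the first inequalities of (A.3) and Lemma A.2 give
$$P\ell_\phi^2\le8R\,P(G_\phi+G_{\tilde\phi})+2P\xi_\phi^2\le\tfrac b2P(G_\phi+G_{\tilde\phi}).$$
So (A.10) implies $\mathbb E\,PG_{\widehat\phi}\le3PG_{\tilde\phi}+2\mathcal M_b(\ell)$. Lemma A.3(a) and (A.2) yield
$$\mathbb E\|\nabla\widehat\phi-T\|^2_{L^2_\eta}\le3\frac\beta\alpha\inf_{\phi\in\mathcal F}\|\nabla\phi-T\|_{L^2_\eta}^2+c_\gamma\beta(R+\beta C_{\mathcal U})\,\epsilon_N^2.$$

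**Remark A.5 (Slow rate).** Keep Assumption 2.1 and drop Assumption 2.2. As in [1], assume that $\nu_{\mathcal Y}(|\nabla\phi(\cdot,0)|)\le K$ on $\mathcal F$ and that
$$K_0=K+L\big(1+\nu_{\mathcal Y}(\langle\cdot\rangle^{1+\tilde q})\big)<\infty.$$
Take $\mathcal Y$ star-shaped about $0$, as the proof in [1] does.

Integrating along $[0,y]$ gives $|\nabla\phi(y,0)-\nabla\phi(0,0)|\le L\langle y\rangle^{1+\tilde q}$. Averaging over $y$ bounds $|\nabla\phi(0,0)|$, so Lemma A.1 holds with $A(y)=K_0\langle y\rangle^{1+\tilde q}$. Then $W_*\le C_*/w_*$, where $C_*=(1+(1+K_0)/\alpha)^{q_{\mathcal U}}$.

Apply (A.4) with $\delta=R$ to (A.10), and use (A.2):
$$\mathbb E\|\nabla\widehat\phi-T\|^2_{L^2_\eta}\le\frac\beta\alpha\inf_{\phi\in\mathcal F}\|\nabla\phi-T\|_{L^2_\eta}^2+c_\gamma\beta C_*R\sqrt{\frac{\kappa C_{\mathcal F}}N}.$$
This is the rate of [1, Thm. 2.7], by the same argument. The power $q_{\mathcal U}$ of $1/\alpha$ also arises in [1, SM B.3], although it is not displayed in that theorem.

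## Appendix B. Proofs for Section 3

*Proof of Theorem 3.2.* Put
$$d_\tau(y)=\|\nabla\widehat\phi_\tau(y,\cdot)-\nabla\phi^\dagger_\tau(y,\cdot)\|_{L^2(\widehat\eta^\tau_{\mathcal U})}.$$
Jensen's inequality gives $\mathbb E\,\widehat\nu^\tau_{\mathcal Y}(d_\tau)\le e_t$ for $\tau\le t$.

With $\mathcal T_{t,t}$ the identity, the measures $\mathcal T_{t,\tau}[\widehat\pi^\tau]$, $0\le\tau\le t$, lead from $\pi^t$ to $\widehat\pi^t$. Consecutive ones are the images under $\mathcal T_{t,\tau}$ of $\mathcal T_{Y_\tau}[\widehat\pi^{\tau-1}]$ and $\widehat\pi^\tau$. Both of these are pushforwards of $\widehat\eta^\tau_{\mathcal U}$. Assumption 3.1 therefore gives
$$\mathbb ED(\pi^t,\widehat\pi^t)\le s_t:=C\sum_{\tau=1}^t(1-\lambda)^{t-\tau}\,\mathbb Ed_\tau(Y_\tau).$$

In case 1, $\mathbb Ed_\tau(Y_\tau)\le e_t$, and we sum the geometric series.

In case 2, $\mathcal A\mu\le c_0^{-1}\mathcal A\mu'$ for all probability measures $\mu,\mu'$. Thus $\rho[\pi^{\tau-1}]\le c_0^{-1}\widehat\nu_{\mathcal Y}^\tau$ and $\mathbb Ed_\tau(Y_\tau)\le e_t/c_0$. We sum as before.

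In case 3, $d_\tau$ is $2L_{\mathcal Y}$-Lipschitz. Hence
$$\mathbb Ed_\tau(Y_\tau)\le e_t+2L_{\mathcal Y}\,\mathbb E\,\mathrm W_1\big(\rho[\pi^{\tau-1}],\rho[\widehat\pi^{\tau-1}]\big)\le e_t+2L_{\mathcal Y}C_D'\,s_{\tau-1}.$$
It follows that
$$s_\tau=(1-\lambda)s_{\tau-1}+C\,\mathbb Ed_\tau(Y_\tau)\le\varrho\,s_{\tau-1}+Ce_t,\qquad s_0=0.$$
So $s_t\le Ce_t\sum_{k<t}\varrho^k$. If $\varrho\ne1$, the sum is at most $\max(1,\varrho^t)/|\lambda-\widetilde C|$, and the second stated bound follows from $\lambda\le|\lambda-\widetilde C|+\widetilde C$. If $\varrho=1$, that bound is infinite.

For (3.1), apply Theorem 2.3 at time $\tau$ conditionally on the past, and use Jensen's inequality. ∎

## Appendix C. The weight in the Poincaré inequality

Consider replacing the second inequality in (2.3) by the weaker condition
$$\operatorname{Var}_{\nu_{\mathcal Y}}(f)\le C_{\mathcal Y}\int|\nabla_yf|^2\langle y\rangle^{-\tilde q}\,d\nu_{\mathcal Y}.\tag{C.1}$$

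**Proposition C.1.** *With this replacement, Theorem 2.3 remains true for $\gamma>0$. It fails for $\gamma=0$, even under all the other hypotheses of [1, Thm. 2.10].*

*Proof.* Let $\gamma>0$. Condition (C.1) implies the ordinary Poincaré inequality, so all moments of $|y|$ remain admissible. In Section A.3, truncate at $\bar g^2/(4\beta)$ instead of $B/(4\beta)$. Then (A.6) follows directly from (A.3).

Where $|u|>2\bar g$, (A.2) shows that $f_\phi=\bar g^2/(4\beta)$ for every $\phi$. So $f$ is $W$-Lipschitz and $0\le f_\phi\le W$, with
$$W=\frac{\bar g^2}{4\beta}+W_0+W_*\mathbf 1\{|u|\le2\bar g\}.$$
This function grows polynomially in $(y,x,v)$, so its moments are admissible. The first bracket in (A.8) has expectation at most $\mathcal M_{4W}(f)$, which Lemma A.3(b) bounds. The rest of the proof is unchanged.

For $\gamma=0$, take $m=n=1$, $\eta_{\mathcal U}$ standard Gaussian and $\nu=\eta$, so that $\phi^\dagger=u^2/2$. Choose $\nu_{\mathcal Y}$ so that $\sigma(y)=\operatorname{sgn}(y)(\langle y\rangle^3-1)$ has density $e^{-|s|}/2$. This density has Poincaré constant $4$, and $\sigma'=3\langle y\rangle^2$. Thus (C.1) holds with $\tilde q=4$.

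Fix a smooth, nonnegative, $1$-Lipschitz function $\chi\not\equiv0$ that vanishes on $(-\infty,0]$. Set
$$r(y)=\frac1N+(\log N)^{2/3}\chi\big(\sigma(y)-\log N\big),\qquad \mathcal F_N=\big\{u^2/2+\theta\,r(y)u:\ |\theta|\le1\big\}.$$
Where $\sigma(y)>\log N$ we have $(\log N)^{2/3}\le\langle y\rangle^2$. Hence $r\le2\langle y\rangle^5$ and $|r'|\le3\langle y\rangle^4$. All the hypotheses hold with
$$\alpha=\beta=1,\quad q_{\mathcal Y}=5,\quad q_{\mathcal U}=2,\quad R=L=3,\quad C_{\mathcal F}=2,\quad\gamma=0,$$
and the remaining parameters are also independent of $N$. The bias is zero.

With probability $(1-\frac1{2N})^N\ge\frac12$, every $\sigma(y_i)\le\log N$, so every $r(y_i)=1/N$. On this event the minimizer $\widehat\theta$ is the projection onto $[-1,1]$ of $\sum_i(u_i-v_i)$. This sum is a centered Gaussian of variance $2N$, independent of the $y_i$. So $|\widehat\theta|=1$ with probability at least $1/4$ for large $N$, and
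$$\mathbb E\|\nabla\widehat\phi-\nabla\phi^\dagger\|^2_{L^2_\eta}\ge\frac{\nu_{\mathcal Y}(r^2)}4\ge\frac{(\log N)^{4/3}}{8N}\int_0^\infty\chi(s)^2e^{-s}\,ds.$$
This is not $O(\log N/N)$. ∎
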